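\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bQ}{\widehat{\mathcal Q}}
\newcommand{\base}{\mathfrak B}
\newcommand{\HA}{\mathcal H_A}
\newcommand{\HB}{\mathcal H_B}
\newcommand{\HE}{\mathcal H_E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\len}{\mathsf L}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\GAP}{\mathrm{GAP}}
\newcommand{\WMEM}{\mathrm{WMEM}}
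\newcommand{\WOPT}{\mathrm{WOPT}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{\textbf{Membership in the cone of quantum states over time\\ is NP-hard at nearly maximal gap}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The states over time (stotes) with input dimension $d_A$ and output dimension $d_B$ generate a convex cone $\bQ$. Hoogsteder-Riera~\cite{Hoo26a} proved that weak membership in its trace-one base $\base$ is NP-hard at inverse-polynomial accuracy, and asked what happens at constant accuracy and at constant output dimension. We answer both questions. Let $m=\min(d_A,d_B)$. For every $\eps>0$, it is NP-hard to distinguish points of $\base$ from points at Hilbert--Schmidt distance $m^{1/2-\eps}$, or at trace distance $m^{1-\eps}$. Both exponents are optimal. A Hilbert--Schmidt gap $\delta=\Omega(1)$ can be decided in time $2^{O(m/\delta^2)}$ times a polynomial, and this is optimal under Gap-ETH. If either dimension is fixed, weak membership is in P. We also prove, unconditionally, that $\bQ$ has no finite semidefinite representation whenever $d_A,d_B\ge2$ and $(d_A,d_B)\ne(2,2)$. This includes a qubit and a qutrit, where the separable cone does have one.
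\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{States over time and the membership problem}

A state over time plays the role of a joint distribution for the input and the output of a quantum channel. For a state $\rho$ on $\HA$ and a channel $\cE\colon A\to B$ with Jamio{\l}kowski operator $J_\cE$, it is the Jordan product
\begin{equation}\label{eq:stote}
Q_{\rho,\cE}=\tfrac12\bigl[(\rho\otimes\one)J_\cE+J_\cE(\rho\otimes\one)\bigr]
\end{equation}
studied by Fullwood and Parzygnat \cite{FP22}. We write $\base$ for the convex hull of these trace-one operators and $\bQ$ for the cone over $\base$. The problem of describing $\bQ$ comes from the quantum optimal transport of Hoogsteder-Riera, Calsamiglia and Winter \cite{HCW26}, where the dual cone $\bQ^*$ is the set of nonnegative costs.

The closest earlier work is that of Hoogsteder-Riera \cite{Hoo26a}. For $(d_A,d_B)=(d,dr)$, it realizes the separable cone of $\mathbb C^d\otimes\mathbb C^r$ as a face of $\bQ$. It deduces that weak membership is NP-hard at inverse-polynomial accuracy \cite[Thm.~4.2]{Hoo26a}. Using Fawzi's theorem \cite{Faw21}, it also excludes semidefinite representations when $d,r\ge2$ and $d+r>5$, which requires $d_B\ge8$ \cite[Thm.~4.5]{Hoo26a}. Its first two open problems ask whether hardness persists for constant $d_B$ and at constant Hilbert--Schmidt accuracy. Separability itself is easy at such accuracy, by results of Malavolta \cite{Mal26} and of Bernasconi and Malavolta \cite{BM26}.

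The sequel \cite{Hoo26b} gives an exact semidefinite test for binary classical outputs, together with inner and outer hierarchies for $\base$. The inner hierarchy reaches trace-norm error $\eta$ with about $(2\pi^2d_A/\eta)^{d_A-1}$ blocks. This is polynomial in $1/\eta$ for a fixed input dimension, but remains exponential for a fixed output dimension. Lie \cite{Lie26} obtains a spectral test for two-time operators when quantum memory is allowed, which is a different convex set.

\subsection{Main results and proof outline}

Throughout, $m=\min(d_A,d_B)\ge2$, $D=\max(d_A,d_B)$ and $N=d_Ad_B$. The length of the input is $\len\ge N$.
\begin{itemize}
\item \emph{Hardness at nearly maximal gap.} It is NP-hard to distinguish $X\in\base$ from $X$ at distance at least $m^{1/p-\eps}$ from $\base$ in every Schatten $p$-norm, even for $d_A=d_B$ (Theorem~\ref{thm:hard}). All of $\base$ lies in the ball of radius $m^{1/p}$, so the exponent is optimal.
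\item \emph{Matching running time.} A Hilbert--Schmidt gap $\delta=\Omega(1)$ is decidable in time $2^{O(m/\delta^2)}\poly(\len)$ (Theorem~\ref{thm:alg}). Under Gap-ETH this is optimal, and the threshold for polynomial time is $m/\delta^2\asymp\log D$ (Corollary~\ref{cor:eth}).
\item \emph{Both dimensions must grow.} If $d_A$ or $d_B$ is fixed, then exact membership in $\bQ^*$ and weak membership in $\base$ are in P (Theorem~\ref{thm:fixed}).
\item \emph{No finite SDP lift beyond two qubits.} The cone $\bQ$ is not a spectrahedral shadow if $D\ge3$ (Theorem~\ref{thm:nolift}). We do not settle the one remaining pair $(2,2)$.
\end{itemize}

\paragraph{Main ideas of the proof.}
None of our arguments reduces from separability. A channel can apply the same phases $\bar x_1,\dots,\bar x_n$ to $k$ orthogonal copies of $\mathbb C^n$. If the input is $x/\sqrt n$, placed in a further copy, then the stote contains the matrix $xx^\dagger$ a total of $k$ times in an off-diagonal block. This repetition magnifies distances and leaves the trace unchanged. We apply it to the problem of finding a vector of phases in a given subspace.

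For non-representability we start from a witness that vanishes on a two-sphere of qubit--qutrit stotes. Linear functionals restrict to cubic polynomials on this sphere. A second-order perturbation of the witness supplies one additional quartic term with a positive coefficient. That term is enough to produce the Motzkin polynomial as a local limit, and the method of Scheiderer \cite{Sch18} then excludes a lift.

\subsection{Definitions, notation, and basic identities}

Our conventions are those of \cite{Hoo26a}. In particular $J_\cE=\sum_{ij}\ketbra ij\otimes\cE(\ketbra ji)$, $P_\psi=\ketbra\psi\psi$ and $\ip XY=\Tr[X^\dagger Y]$. The Schatten norms are $\norm\cdot_p$, with distances $\dist_p$. For vectors, $\norm\cdot$ is the Euclidean norm and $\norm\cdot_{\ell_1}$ is the sum of the moduli of the entries. The support function of $\base$ is $h(K)=\max_{Q\in\base}\ip KQ$.

Since \eqref{eq:stote} is linear in $\rho$, we have $\base=\conv\cG$, where $\cG$ is the set of stotes with pure input (see also \cite[Lemma~2.2]{Hoo26b}). Such a stote is $Q=\frac12(T+T^\dagger)$, where, in any orthonormal basis of $\HA$,
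\begin{equation}\label{eq:T}
T=(P_\psi\otimes\one)J_\cE=\sum_j\ketbra\psi j\otimes\cE(\ketbra j\psi).
\end{equation}
Let $V\colon\HA\to\HB\otimes\HE$ be a Stinespring isometry of $\cE$, for which $\dim\HE=N$ suffices. Put $V_b=(\bra b\otimes\one)V$. For operators $X$ on $A$ and $Y$ on $B$, and for Hermitian $K=\sum_{ab}K_{ab}\otimes\ketbra ab$, equation \eqref{eq:T} gives
\begin{align}
\Tr[(X\otimes Y)T]&=\ip{V\psi}{(Y\otimes\one)VX\psi},\label{eq:pair}\\
\ip KQ=\re\Tr[KT]&=\re\sum_{ab}\ip{V_a\psi}{V_bK_{ab}\psi}.\label{eq:pairK}
\end{align}

\section{Cone geometry and gap problems}\label{sec:geometry}

We first bound the size of $\base$ (Lemma~\ref{lem:radius}) and relate the bases in different dimensions (Lemma~\ref{lem:section}). We then define the computational problems.

\begin{lemma}[radius of the base]\label{lem:radius}
The operator \eqref{eq:T} satisfies $\norm T_p\le m^{1/p}$ for $1\le p\le\infty$. Hence so does every element of $\base$.
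\end{lemma}

\begin{proof}
The operator $J_\cE$ is the image of the swap on $\HB\otimes\HB$ under the unital completely positive map $\cE^*\otimes\mathrm{id}$. Thus $\norm T_\infty\le\norm{J_\cE}_\infty\le1$. Since $T$ has rank at most $d_B$, this gives $\norm T_1\le d_B$. Each of the $d_A$ terms in \eqref{eq:T} has trace norm at most one, so also $\norm T_1\le d_A$. Finally, $\norm T_p^p\le\norm T_1\norm T_\infty^{p-1}\le m$.
\end{proof}

\begin{lemma}[smaller systems are sections]\label{lem:section}
If $\HA\subseteq\mathcal H_{A'}$ and $\HB\subseteq\mathcal H_{B'}$, then $\base(A{:}B)$ is the set of elements of $\base(A'{:}B')$ supported on $\HA\otimes\HB$.
\end{lemma}

\begin{proof}
Let $\Pi_A,\Pi_B$ be the projectors onto the two subspaces. Fix a state $\tau_A$ on $A$ and define the channel $\mathcal R_A(Y)=\Pi_AY\Pi_A+\Tr[(\one-\Pi_A)Y]\tau_A$. Define $\mathcal R_B$ likewise. For $\psi\in\HA$, replacing $\cE$ by $\cE\circ\mathcal R_A$ does not change \eqref{eq:T}. This gives one inclusion.

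Conversely, suppose that a mixture $X$ of pure-input stotes on $A'B'$ is supported on $\HA\otimes\HB$. Its marginals are the averages of the states $P_\psi$ and $\cE(P_\psi)$. Every component therefore has $\psi\in\HA$ and $V\psi\in\HB\otimes\HE$, so $\cE(\ketbra j\psi)(\one-\Pi_B)=0$. By \eqref{eq:T}, compressing the component by $\Pi_A\otimes\Pi_B$ gives the stote of $\psi$ and $\mathcal R_B\circ\cE|_A$. The compression fixes $X$, so $X\in\base(A{:}B)$.
\end{proof}

\paragraph{Gap problems.}
The input of $\GAP_p(\delta)$ is a rational Hermitian $X$ of trace one. The task is to distinguish $X\in\base$ from $\dist_p(X,\base)\ge\delta$. This is the convention of \cite{Mal26,BM26} at constant accuracy. By Lemma~\ref{lem:radius}, for $\delta>2m^{1/p}$ the problem is solved by computing $\norm{X-\one/N}_p$.

We write $\WMEM$ and $\WOPT$ for the two-sided weak membership problem and the weak optimization problem for $\base$, as defined in \cite[\S2]{Hoo26a} following \cite{GLS88}. In $\WMEM$, a YES answer is required only at the centre of a ball contained in $\base$. Positivity of the input marginal bounds the radius of such a ball by $O(1/d_A)$, so that convention is vacuous at constant accuracy. Remark~\ref{rem:twosided} transfers our hardness result to it.

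\section{An embedding that magnifies distances}\label{sec:embedding}

The source problem is \emph{Gap-3SAT}. Its input is a formula with $\mu$ clauses, each on three distinct variables. A YES instance is satisfiable. In a NO instance, every assignment violates at least $\gamma_0\mu$ clauses. By the PCP theorem \cite{ALM98}, this is NP-hard for some constant $\gamma_0>0$. The hypothesis Gap-ETH \cite{Din16,MR17} asserts that, for some $\gamma_0,c_0>0$, it cannot be solved in time $O(2^{c_0\mu})$. (Shorter clauses can be padded with new variables at a constant-factor cost.) We fix a sufficiently small $\gamma_0$.

A many-one reduction must write down the second moments of a random solution without knowing any solution. We achieve this by secret sharing (Lemma~\ref{lem:views}), encode the result in a subspace (Proposition~\ref{prop:subspace}), and embed it in $\base$ (Proposition~\ref{prop:embed}). The first step adapts the local simulation technique of zero-knowledge PCPs \cite{KPT97}, which Broadbent and Grilo \cite{BG22} used for the same purpose in the marginal problem. The second is in the spirit of the subspace reductions of Bri\"et, Regev and Saket \cite{BRS17}.

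\paragraph{Shares, tables, and views.}
We compute in $\mathbb F_2$. Split each variable into three \emph{shares}, $z_i=z_{i,1}+z_{i,2}+z_{i,3}$. A clause is an equation $\prod_{l=1}^3(z_{i_l}+\epsilon_l)=0$. Expanded in the shares, it reads
\[
\sum_{\rho\in\{1,2,3\}^3}p_\rho=0,\qquad p_\rho=\prod_{l=1}^3(z_{i_l,\rho_l}+\epsilon_l).
\]
This holds if and only if there is a $27\times3$ \emph{table} of bits with row sums $p_\rho$ and zero column sums. Each clause gets its own table and $30$ \emph{views}. A row view consists of the row $\rho$ and the three shares occurring in $p_\rho$. A column view consists of one column. A value of a view is \emph{admissible} if its row or column has the required sum.

Given an assignment $z$, choose its shares uniformly. Then choose, independently and uniformly, a valid table for each clause that $z$ satisfies. We call this the \emph{random encoding} of $z$.

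\begin{lemma}[two views do not depend on the assignment]\label{lem:views}
The joint law of two given views is the same for all assignments $z$ that satisfy the clauses of those views.
\end{lemma}

\begin{proof}
Condition on all shares. A valid table is parametrized bijectively by any $26$ rows with the required sums. It is also parametrized bijectively by any two columns of even weight. Hence two distinct rows are independent and uniform subject to their sums, and the same holds for two distinct columns. For a row and a column, sample that column and a second one; the last entry of the row is then determined by $p_\rho$. Tables of different clauses are independent.

In every case, the conditional law of the visible table entries depends only on the values $p_\rho$ of the visible rows. These are functions of the visible shares. At most two shares of each variable are visible, so the visible shares are independent and uniform for every $z$.
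\end{proof}

Call $x\in\mathbb C^n$ \emph{unimodular} if $|x_j|=1$ for all $j$.

\begin{proposition}[a subspace with known second moments]\label{prop:subspace}
There is a constant $\gamma>0$ with the following property. From a formula with $\mu$ clauses one can compute in polynomial time a perfect square $n=\Theta(\mu)$, a rational subspace $\cU\subseteq\mathbb C^n$, and a rational Hermitian matrix $M$ with unit diagonal and with all columns in $\cU$, such that:
\begin{itemize}
\item[(i)] for a YES instance, $M$ is a convex combination of matrices $xx^\dagger$ with $x$ unimodular;
\item[(ii)] for a NO instance, $\norm u_{\ell_1}\le(1-\gamma)\sqrt n\,\norm u$ for every $u\in\cU$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{The subspace.} Take a complex unknown $t$, and an unknown $y_{v,a}$ for every view $v$ and admissible value $a$. Impose
\begin{equation}\label{eq:linear}
\sum_ay_{v,a}=t,\qquad\sum_{a:\,a(b)=1}y_{v,a}=\sum_{a':\,a'(b)=1}y_{v',a'},
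\end{equation}
the second equation for every bit $b$ common to two views $v,v'$. To a solution we associate the vector with the three coordinates
\begin{equation}\label{eq:triple}
t,\qquad t-2y_{v,a},\qquad t-(1-\mathrm i)y_{v,a}
\end{equation}
for each pair $(v,a)$. Each clause contributes the same constant number $n_0$ of coordinates. Append copies of $t$ until the length is a perfect square $n\le4n_0\mu$. These vectors form $\cU$. It is cut out by linear equations that each involve copies of $t$ and the coordinates of at most two views.

\emph{The matrix.} In a random encoding, put $t=1$ and let $y_{v,a}$ indicate that $v$ takes the value $a$. This defines random coordinates $x_j\in\{1,-1,\mathrm i\}$ for all satisfied clauses. Any three clauses have a common satisfying assignment, since each excludes only one eighth of all assignments. Set $M_{ij}=\mathbb E[x_i\bar x_j]$, using any assignment that satisfies the clauses of $i$ and $j$. By Lemma~\ref{lem:views}, the choice does not matter. Each entry is computed by enumerating a constant number of bits.

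Clearly $M$ is Hermitian with unit diagonal. To check that column $j$ satisfies a given equation of $\cU$, use one assignment for the at most three clauses involved. The equation then holds for every outcome of $x$; multiply by $\bar x_j$ and average. For a YES instance, one assignment serves for all entries, which proves (i).

\emph{NO instances.} The circles $|1-2y|=1$ and $|1-(1-\mathrm i)y|=1$ meet exactly at $0$ and $1$. By compactness, there is a constant $0<\eta<\frac12$ with the following property: if the three numbers \eqref{eq:triple} have moduli in $[1-\eta,1+\eta]$, then $y_{v,a}/t$ is within $2^{-30}$ of $0$ or $1$. Put $\gamma=\gamma_0\eta^2/(8n_0)$.

If (ii) fails, some $x\in\cU$ has $\norm x^2=n$ and $\norm x_{\ell_1}>(1-\gamma)n$. Then $\sum_j(|x_j|-1)^2<2\gamma n$. Call a clause good if all its coordinates have moduli in $[1-\eta,1+\eta]$. Fewer than $2\gamma n/\eta^2\le\gamma_0\mu$ clauses are not good.

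On the good clauses, round each $y_{v,a}/t$ to $0$ or $1$. An equation \eqref{eq:linear} has at most $2^{28}$ terms, so the rounded integers satisfy, with $t=1$, all equations among good clauses. They therefore select one admissible value for each view of a good clause, and these values agree on common bits. Summing the shares gives an assignment that satisfies every good clause. This contradicts the NO promise.
\end{proof}

Now suppose $m\ge2n$, and put $k=\lfloor m/n\rfloor-1$. Then $k\ge1$ and $n+nk\le m\le3nk$. Label $n+nk$ basis vectors of $\HA$ by $\ket i$ and $\ket{jl}$, where $1\le i,j\le n$ and $1\le l\le k$. Identify $\mathbb C^n$ with the span of the $\ket i$. Label $1+nk$ basis vectors of $\HB$ by $\ket0$ and $\ket{jl}$. For a Hermitian $n\times n$ matrix $M$, define
\begin{align*}
\Phi(M)&=\sum_{i,j,l}M_{ij}\,\ketbra i{jl}\otimes\ketbra{jl}0,\\
\Psi(M)&=\frac1nM\otimes\ketbra00+\frac{\Phi(M)+\Phi(M)^\dagger}{2\sqrt n}.
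\end{align*}

\begin{proposition}[the embedding and its witness]\label{prop:embed}
Let $\Pi$ be the projector onto a nonzero subspace $\cU\subseteq\mathbb C^n$. Let $\lambda$ be the maximum of $\norm u_{\ell_1}$ over unit vectors $u\in\cU$, and let $W=\Phi(\Pi)+\Phi(\Pi)^\dagger$. Then:
\begin{itemize}
\item[(i)] $\Psi(xx^\dagger)\in\cG$ for every unimodular $x$;
\item[(ii)] $\ip W{\Psi(M)}=k\Tr[\Pi M]/\sqrt n$, $\Tr W=0$, $\norm W_\infty\le1$, and $\operatorname{rank}W\le2nk$;
\item[(iii)] $h(W)\le k\lambda$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\psi=x/\sqrt n$. The operator $F=\ketbra0\psi+\sum_{j,l}\bar x_j\ketbra{jl}{jl}$ is a partial isometry, so
\[
\cE(Y)=FYF^\dagger+\Tr[(\one-F^\dagger F)Y]\,\ketbra00
\]
is a channel. It satisfies $\cE(\ketbra\phi\psi)=F\ketbra\phi0$ for every $\phi$. Hence \eqref{eq:T} gives $T=P_\psi\otimes\ketbra00+\Phi(xx^\dagger)/\sqrt n$, whose Hermitian part is $\Psi(xx^\dagger)$.

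(ii) The operators $M\otimes\ketbra00$, $\Phi(M)$ and $\Phi(M)^\dagger$ occupy disjoint sets of matrix entries, and the last two have zero diagonal. This gives the first two claims. Write $\pi_j=\Pi\ket j$. The operator $\Phi(\Pi)$ sends $\ket{jl}\otimes\ket0$ to $\pi_j\otimes\ket{jl}$ and annihilates the other basis vectors. These $2nk$ vectors are mutually orthogonal and have norm at most one. This gives the other two claims.

(iii) Consider any $Q\in\cG$, with input $\psi$ and isometry $V$. Put $a=\norm{\Pi\psi}$ and $b=\norm{V_0\psi}$. By \eqref{eq:pair},
\begin{align*}
|\Tr[\Phi(\Pi)^\dagger T]|
&\le\sum_{j,l}|\ip{\pi_j}\psi|\,\norm{V_0\psi}\,\norm{V_{jl}\ket{jl}}
\le kb\,\norm{\Pi\psi}_{\ell_1}\le k\lambda\,ab,\\
|\Tr[\Phi(\Pi)T]|
&\le\sum_{j,l}|\psi_{jl}|\,\norm{V_{jl}\psi}\,\norm{V_0\pi_j}
\le\sqrt{1-a^2}\,\sqrt{1-b^2}.
\end{align*}
The last step is Cauchy--Schwarz, with $\sum|\psi_{jl}|^2\le1-a^2$ and $\sum\norm{V_{jl}\psi}^2\le1-b^2$. Since $k\lambda\ge1$ and $ab+\sqrt{1-a^2}\sqrt{1-b^2}\le1$, the sum of the two bounds is at most $k\lambda$.
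\end{proof}

\begin{theorem}[the reduction]\label{thm:reduction}
Take a Gap-3SAT instance, let $n$ be as in Proposition~\ref{prop:subspace}, and choose any dimensions with $m\ge2n$. In time $\poly(D)$ one can compute a rational Hermitian $X$ of trace one such that $X\in\base$ for a YES instance, while for a NO instance
\begin{equation}\label{eq:gap}
\dist_p(X,\base)\ge\frac{\gamma\,m^{1/p}}{3\sqrt n}\quad(1\le p\le\infty),
\qquad\dist_1(X,\bQ)\ge\frac\gamma2.
\end{equation}
\end{theorem}

\begin{proof}
Take $X=\Psi(M)$, with $M$ and $\cU$ from Proposition~\ref{prop:subspace}. The YES case follows from part (i) of the two propositions. In both cases $\Pi M=M$ and $\Tr M=n$, so $\ip WX=k\sqrt n$. For a NO instance, $h(W)\le(1-\gamma)k\sqrt n$. H\"older's inequality then gives, for every $Y\in\base$,
\[
\gamma k\sqrt n\le\ip W{X-Y}\le(2nk)^{1-1/p}\,\norm{X-Y}_p.
\]
Since $2nk\ge2m/3$, this is the first bound. For the second, the operator $K=(1-\gamma)k\sqrt n\,\one-W$ lies in $\bQ^*$. It satisfies $\ip KX=-\gamma k\sqrt n$ and $\norm K_\infty\le2k\sqrt n$.
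\end{proof}

\section{Complexity at every scale}\label{sec:complexity}

We now choose the dimensions in Theorem~\ref{thm:reduction} to obtain the main theorem. The rest of the section gives algorithms that show it cannot be pushed further, either in the gap or in the dimensions.

\begin{theorem}[membership is NP-hard at nearly maximal gap]\label{thm:hard}
Fix $\eps>0$. It is NP-hard, under many-one reductions, to distinguish
\[
X\in\base\qquad\text{from}\qquad\dist_p(X,\base)\ge m^{1/p-\eps}\ \text{ for all }1\le p\le\infty.
\]
This holds for $d_A=d_B$. It also holds for $(d_A,d_B)=(m^q,m)$ and for $(d_A,d_B)=(m,m^q)$, for every fixed integer $q\ge1$. In particular, $\GAP_1(\delta)$ and $\GAP_2(\delta)$ are NP-hard for every constant $\delta>0$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:reduction} with an integer $m=\poly(n)$ such that $m\ge2n$ and $m^\eps\ge3\sqrt n/\gamma$.
\end{proof}

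\begin{remark}[the two-sided convention]\label{rem:twosided}
As in \cite{Hoo26a}, mixing moves YES instances into the interior. Replace $X$ by $(1-\frac\gamma2)X+\frac\gamma2\one/N$. Since $\Tr W=0$, the bounds \eqref{eq:gap} are at worst halved. The base contains the Hilbert--Schmidt ball of radius $1/N$ about $\one/N$ in the trace-one hyperplane \cite[Prop.~2.4]{Hoo26a}. A YES instance thus becomes the centre of a ball of radius $\gamma/(2N)$ in $\base$. Hence $\WMEM$ is NP-hard at accuracy $\gamma/(4N)$. Taking $d_B=d_A^2$ recovers the hardness statement of \cite[Thm.~4.2]{Hoo26a}.
\end{remark}

Our first algorithm discretizes the input and optimizes over all channels, as the inner hierarchy of \cite{Hoo26b} does. Spectral truncation followed by a Frank--Wolfe iteration is the scheme used for separability in \cite{BM26}. The next estimate is what makes it apply to stotes.

\begin{lemma}[continuity in a seminorm of trace one]\label{lem:holder}
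Let $K$ be Hermitian with $\norm K_2\le1$, and put $H=\Tr_B[K^2]$. Let $f(\psi)$ be the maximum of $\ip KQ$ over stotes with input $P_\psi$. For unit vectors $\psi,\psi'$, put $w=\psi'-\psi$ and $\eta=\ip w{Hw}^{1/2}$. Then
\[
|f(\psi)-f(\psi')|\le\sqrt m\,\eta+2\sqrt\eta.
\]
\end{lemma}

\begin{proof}
We omit the factor $\one_B$ and assume $s:=\norm w>0$. Let $P$ project onto a two-dimensional subspace containing $\psi$ and $\psi'$. We use one of two unitaries $U$, each of which sends $\psi$ to $\psi'$ and acts trivially on $\ker P$.

The first has determinant one. Its two eigenvalues on the range of $P$ are conjugate, so $\norm{U-\one}_\infty=s$ and $\norm{(U^\dagger-\one)K}_2\le s$. The second is $U=\one+\ketbra ww/\ip w\psi$, which is unitary because $\re\ip w\psi=-s^2/2$. For it, $\norm{(U^\dagger-\one)K}_2=s\eta/|\ip w\psi|\le2\eta/s$. The better choice therefore satisfies $\norm{(U^\dagger-\one)K}_2\le\sqrt{2\eta}$.

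If $T$ has the form \eqref{eq:T} with input $\psi$, then $UTU^\dagger$ has that form with input $\psi'$. Moreover,
\[
UTU^\dagger-T=\ketbra w\psi\,TU^\dagger+TP(U^\dagger-\one).
\]
We have $\norm{K\ketbra w\psi}_2=\eta$ and $\norm T_2\le\sqrt m$. Also $\norm{TP}_2\le\sqrt2$, by \eqref{eq:T} in a basis adapted to $P$. Cauchy--Schwarz bounds the pairings of the two terms with $K$ by $\sqrt m\,\eta$ and $2\sqrt\eta$. Exchanging $\psi$ and $\psi'$ finishes the proof.
\end{proof}

\begin{theorem}[an algorithm for every gap]\label{thm:alg}
The problem $\GAP_2(\delta)$ can be solved deterministically in time $2^{O(m/\delta^2+1/\delta^4)}\poly(\len)$.
\end{theorem}

\begin{proof}
We may assume $\delta\le2\sqrt m$.

\emph{Step 1: a net.} Let $\norm K_2\le1$, so that $\Tr H\le1$. Put $\eta=\min\{\delta/(8\sqrt m),\,\delta^2/256\}$, $q=\lceil4/\eta\rceil$ and $\ell=\min(q^2,d_A)$. An approximate diagonalization gives an orthonormal basis $(e_j)$ and numbers $\lambda_1\ge\lambda_2\ge\dots\ge0$ with $H\preceq\sum_j\lambda_jP_{e_j}$ and $\sum_j\lambda_j\le2$.

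Divide the space $\mathbb R^{2\ell}$ of the first $\ell$ complex coordinates into grid cubes of side $1/q$. If two unit vectors project into the same cube, their difference $w$ satisfies
\[
\ip w{Hw}\le\frac2{q^2}\sum_{j\le\ell}\lambda_j+\sum_{j>\ell}\lambda_j|w_j|^2\le\frac4{q^2}+\frac8{q^2}\le\eta^2.
\]
A cube is determined by its orthant and by its corner $z/q$ nearest to the origin. If it meets the unit ball, then $\sum_i|z_i|\le\sum_iz_i^2\le q^2$. So it suffices to enumerate $2^{2\ell}\binom{q^2+2\ell}{2\ell}\le2^{5q^2}$ cubes.

For each cube, choose a unit vector projecting into it, if one exists. When $\ell<d_A$, complete the nearest corner by a multiple of $e_{\ell+1}$. When $\ell=d_A$, use the segment from the nearest corner to the farthest one.

\emph{Step 2: optimization.} At each chosen vector, $f$ is the value of a semidefinite program over Choi matrices. By Lemma~\ref{lem:holder}, the best of these values is at least $h(K)-\delta/4$. The stote is bilinear in the state and the Choi matrix, so both are needed only to accuracy $\delta/\poly(N)$. Rounding them to feasible rational matrices gives a rational $Q\in\base$ with $\ip KQ\ge h(K)-\delta/2$. This takes time $2^{O(q^2)}\poly(\len)$.

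\emph{Step 3: membership.} Start from $Y=\one/N$. Accept as soon as $\norm{X-Y}_2<\delta$. Otherwise apply Step 2 to $K=(X-Y)/\norm{X-Y}_2$, and replace $Y$ by $Y+\theta(Q-Y)$ with $\theta=\delta^2/(8m)$. All iterates lie in $\base$, so a NO instance is never accepted.

If $X\in\base$, then $\ip K{Q-Y}\ge\norm{X-Y}_2-\delta/2$, and so $\ip{X-Y}{Q-Y}\ge\delta^2/2$. Each step therefore lowers $\norm{X-Y}_2^2$ by at least $\theta\delta^2-4m\theta^2=\delta^4/(16m)$. The initial value is at most $4m$. We may thus reject if $\lceil64m^2/\delta^4\rceil$ steps pass without acceptance.
\end{proof}

\begin{corollary}[the running time is optimal]\label{cor:eth}
In the following statements, the upper bounds are unconditional and the lower bounds assume Gap-ETH.
\begin{itemize}
\item[(i)] Fix a rational $0\le a<\frac12$, and let $d_A=d_B=d$. Then $\GAP_2(d^a)$ is solvable in time $2^{O(d^{1-2a})}\poly(\len)$, but not in time $2^{o(d^{1-2a})}\poly(\len)$.
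\item[(ii)] Let $m(D)\le D$ and $\delta(D)=\Omega(1)$ be computable in time $\poly(D)$. Consider instances with dimensions $D$ and $m(D)$, in either fixed order. Then $\GAP_2(\delta)$ is in P if $m/\delta^2=O(\log D)$, and it is not in P if $m/\delta^2=\omega(\log D)$.
\end{itemize}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:alg}. Theorem~\ref{thm:reduction} reduces Gap-3SAT to $\GAP_2(\delta)$ whenever $m\ge2n$ and $m/\delta^2\ge9n/\gamma^2$. For (i), take $d=\lceil(9n/\gamma^2)^{1/(1-2a)}\rceil$, so that $d^{1-2a}=O(\mu)$. For (ii), fix $\eps>0$ and take $D=2^{\lceil\eps n\rceil}$. Both conditions hold for large $n$. A polynomial-time algorithm would then solve Gap-3SAT in time $2^{O(\eps\mu)}$, with an implied constant independent of $\eps$.
\end{proof}

For small dimensions we use the following theorem of Grigoriev and Pasechnik \cite[Thm.~1.2, Cor.~1.6]{GP05}, which extends work of Barvinok \cite{Bar93}. Whether $k$ quadratic equations with rational coefficients in $n$ real unknowns have a common solution can be decided in time $(2n)^{O(k)}$ times a polynomial in the bit size.

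\begin{theorem}[one fixed dimension gives polynomial time]\label{thm:fixed}
Exact membership in $\bQ^*$ is decidable in time $\len^{O(\min\{d_A^2,\,d_B^4\})}$. The same bound holds for $\WOPT$ and $\WMEM$, with the accuracy given in binary.
\end{theorem}

\begin{proof}
A Hermitian $K$ lies outside $\bQ^*$ exactly when the right side of \eqref{eq:pairK} equals $-1$ for some isometry $V$ and some vector $\psi$, not necessarily normalized. We express this by few quadratic equations in $\poly(N)$ real unknowns.

\emph{Small output.} Put $g_0=\psi$ and $g_{ab}=K_{ab}\psi$. Introduce unknown vectors $f_0,f_{ab}\in\HB\otimes\HE$. Some isometry sends each $g$ to the corresponding $f$ if and only if the two families have the same Gram matrix. Indeed, equal Gram matrices define an isometry on the span, and it extends to $\HA$ because $\dim(\HB\otimes\HE)\ge d_A$. Equality of the Gram matrices amounts to $(d_B^2+1)^2$ real quadratic equations. The objective is one more:
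\[
\re\sum_{ab}\ip{f_0}{(\ketbra ab\otimes\one)f_{ab}}=-1.
\]

\emph{Small input.} Use the unknowns $V$ and $\psi$, a $d_A\times d_A$ matrix $Y$, and a vector $\phi\in\HA$. Impose the $O(d_A^2)$ real quadratic equations
\[
V^\dagger V=\one,\qquad Y=\sum_{ab}V_a^\dagger V_bK_{ab},\qquad\phi=Y\psi,\qquad\re\ip\psi\phi=-1.
\]

Applying \cite{GP05} to the smaller system proves the first claim. Since $h(K)\le\lambda$ if and only if $\lambda\one-K\in\bQ^*$, binary search solves $\WOPT$. Finally, $\WMEM$ reduces to $\WOPT$ in oracle-polynomial time, because $\base$ has explicit inner and outer balls (\cite[Ch.~4]{GLS88}; \cite[Prop.~2.4]{Hoo26a}).
\end{proof}

\begin{remark}[how fast the output must grow]
Theorem~\ref{thm:hard} gives NP-hardness for $d_B=d_A^{1/q}$ with any fixed $q$. For $d_B=d_A^{o(1)}$, Theorem~\ref{thm:fixed} gives time $2^{\len^{o(1)}}$. Weak membership in that regime is therefore not NP-hard unless all of NP has subexponential algorithms.
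\end{remark}

\section{Semidefinite non-representability}\label{sec:nolift}

By Lemma~\ref{lem:section}, it is enough to treat a qubit and a qutrit, with either one as the input. We expand a perturbed witness to second order (Lemma~\ref{lem:second}) and obtain a family of nonnegative quartics as limits (Proposition~\ref{prop:quartic}). A semidefinite representation would make all of them sums of squares from one finite-dimensional space (Lemma~\ref{lem:sos}). We then show that this is impossible.

In this section the qubit is always written as the first tensor factor. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices in the basis $\ket\up,\ket\dn$. Let $S_1,S_2,S_3$ be the spin-one matrices in the basis $e_+,e_0,e_-$, so that
\[
S_3=\operatorname{diag}(1,0,-1),\qquad S_1+\mathrm iS_2=\sqrt2\,\bigl(\ketbra{e_+}{e_0}+\ketbra{e_0}{e_-}\bigr).
\]
Rotations of $\mathbb R^3$ act on both factors by unitary conjugation, and this action preserves $\cG$. Fix a unit vector $\nu\in\mathbb R^3$, write $\sigma_\nu=\sum_i\nu_i\sigma_i$ and $S_\nu=\sum_i\nu_iS_i$, and define
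\begin{align*}
K_0&=(1+\sqrt2)\one-\textstyle\sum_i\sigma_i\otimes S_i,\\
K_1&=\sigma_\nu\otimes S_\nu-(2-\sqrt2)\,\one\otimes S_\nu^2-(\sqrt2-1)\one,\\
Z&=P_\up\otimes P_{e_+}+\tfrac12\bigl(\ketbra\up\dn\otimes\ketbra{e_0}{e_+}+\ketbra\dn\up\otimes\ketbra{e_+}{e_0}\bigr).
\end{align*}
The operator $K_0$ is invariant under all rotations, and $Z$ is invariant under those about the third axis. For $r$ in the unit sphere $\mathbb S^2$, let $Z_r$ be the image of $Z$ under any rotation that takes the third axis to $r$.

\begin{lemma}[second-order expansion]\label{lem:second}
For either choice of input system there are constants $\alpha>\beta>0$ such that the function
\[
g(r)=\alpha\,c^2(1-c^2)+\beta\,(1-c^2)^2,\qquad c=\nu\cdot r,
\]
has the following properties, with absolute implied constants.
\begin{itemize}
\item[(i)] Every $Q\in\cG$ has $\Delta:=\ip{K_0}Q\ge0$, and there is an $r\in\mathbb S^2$ with
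\[
Q=Z_r+O(\sqrt\Delta),\qquad|\ip{K_1}Q|\le2\sqrt{g(r)\Delta}+O(\Delta).
\]
\item[(ii)] For every $r\in\mathbb S^2$ and all small $t>0$ there is a $Q\in\cG$ with
\[
Q=Z_r+O(t),\qquad\ip{K_0+tK_1}Q=-t^2g(r)+O(t^3).
\]
\end{itemize}
\end{lemma}

The proof is a direct calculation, given in Appendix~\ref{app:second}. Let $\mathcal F$ be the set of functions
\[
f(r)=(\nu\cdot r)^4+(\text{a real polynomial in $r$ of degree at most }3)
\]
that are nonnegative on $\mathbb S^2$.

\begin{proposition}[quartics as limits of witnesses]\label{prop:quartic}
There is a semialgebraic map $(t,r)\mapsto Q_t(r)\in\base$, defined for small $t>0$ and $r\in\mathbb S^2$, with the following property. For every $f\in\mathcal F$ there are $W_t\in\bQ^*$ such that $\ip{W_t}{Q_t(r)}\to f(r)$ uniformly as $t\to0$.
\end{proposition}

\begin{proof}
Once the implied constants are fixed, Lemma~\ref{lem:second}(ii) is a semialgebraic condition on $(t,r,Q)$. Let $Q_t(r)$ be a semialgebraic selection. It does not depend on $f$.

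The pairings of $Z_r$ with $\one$, $\sigma_\nu\otimes\one$, $\one\otimes S_\nu^2$ and $\sigma_\nu\otimes S_\nu^2$ are
\[
1,\qquad c,\qquad\tfrac12(1+c^2),\qquad\tfrac12c(1+c^2)+\tfrac1{\sqrt2}c(1-c^2).
\]
Their degrees in $c$ are exactly $0,1,2,3$. The same formulas hold for every unit vector in place of $\nu$, and powers of linear forms span the polynomials. Hence every polynomial of degree at most three agrees on $\mathbb S^2$ with $\ip K{Z_r}$ for some Hermitian $K$.

The coefficient of $c^4$ in $g$ is $\beta-\alpha$. We can therefore choose $K_2$ with $\ip{K_2}{Z_r}=(\alpha-\beta)f(r)+g(r)$. Let $Q\in\cG$, and take $\Delta$ and $r$ from Lemma~\ref{lem:second}(i). We use $(\alpha-\beta)f\ge0$ and $t^2\sqrt\Delta\le t\Delta+t^3$, and then minimize over $\Delta$. For small $t$, and constants $C,C'$ depending only on $f$, this gives
\begin{align*}
\ip{K_0+tK_1+t^2K_2}Q
&\ge(1-Ct)\Delta-2t\sqrt{g(r)\Delta}+t^2g(r)-Ct^3\\
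&\ge t^2g(r)\Bigl(1-\frac1{1-Ct}\Bigr)-Ct^3\ \ge\ -C't^3.
\end{align*}
Therefore
\[
W_t=\frac{K_0+tK_1+t^2K_2+C't^3\one}{(\alpha-\beta)t^2}\in\bQ^*.
\]
By Lemma~\ref{lem:second}(ii), $\ip{W_t}{Q_t(r)}=f(r)+O(t)$ uniformly in $r$.
\end{proof}

The first step of the next proof is the known correspondence between lifts and sums of squares \cite{GPT13,Sch18,Faw21}. We use three standard facts \cite{BCR98}: semialgebraic selections exist; a bounded semialgebraic function of $t$ has a limit as $t\to0^+$; and a semialgebraic function is analytic on a dense open set.

\begin{lemma}[sums of squares survive the limit]\label{lem:sos}
If $\base$ is a spectrahedral shadow, then there is a semialgebraic map $w\colon\mathbb S^2\to\mathbb R^k$ such that every $f\in\mathcal F$ equals $w^TGw$ for some constant matrix $G\succeq0$.
\end{lemma}

\begin{proof}
\emph{Step 1: squares on $\base$.} Write $\base=\pi(\{y:\Lambda(y)\succeq0\})$, with $\pi$ affine and $\Lambda$ an affine real symmetric pencil. After restricting to the affine hull of the feasible set and removing the common kernel, we may assume strict feasibility. For $K\in\bQ^*$, semidefinite duality gives $\ip K{\pi(y)}=\Tr[B\Lambda(y)]+b$ with $B\succeq0$ and $b\ge0$.

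Choose a semialgebraic feasible preimage $y(Q)$ of each $Q\in\base$. Then $\ip KQ=\norm{B^{1/2}\Lambda(y(Q))^{1/2}}_2^2+b$. So $\ip K\cdot$ is a sum of squares from the span of $1$ and the entries of $\Lambda(y(\cdot))^{1/2}$. Since $\ip K\cdot$ is bounded on $\base$, only bounded functions occur. Let $a_1,\dots,a_{k'}$ span the bounded functions in this space.

\emph{Step 2: the limit.} By semialgebraicity, one subfamily, say $a_1\circ Q_t,\dots,a_k\circ Q_t$, is a basis of $\operatorname{span}\{a_i\circ Q_t\}$ for all small $t$. Choose points $r_{t,1},\dots,r_{t,k}$, semialgebraically in $t$, at which $|\det[a_i(Q_t(r_{t,j}))]_{i,j}|$ is at least half of its supremum. Let $w_{t,1},\dots,w_{t,k}$ be the basis of the same span with $w_{t,i}(r_{t,j})=\delta_{ij}$. Cramer's rule gives $|w_{t,i}|\le2$. Hence the pointwise limit $w=\lim_{t\to0}w_t$ exists and is semialgebraic.

For $f\in\mathcal F$, Step 1 gives $\ip{W_t}{Q_t(\cdot)}=w_t^TG_tw_t$ with $G_t\succeq0$. The diagonal entries $(G_t)_{ii}=\ip{W_t}{Q_t(r_{t,i})}$ are bounded as $t\to0$. Any limit point $G$ of the $G_t$ satisfies $f=w^TGw$.
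\end{proof}

\begin{theorem}[no finite semidefinite representation beyond two qubits]\label{thm:nolift}
If $d_A,d_B\ge2$ and $(d_A,d_B)\ne(2,2)$, then neither $\bQ$ nor $\base$ is a spectrahedral shadow.
\end{theorem}

\begin{proof}
Affine sections of spectrahedral shadows are spectrahedral shadows. By Lemma~\ref{lem:section}, it suffices to treat $\base$ in dimensions $(2,3)$ and $(3,2)$. Suppose that it is a shadow, and take $w$ from Lemma~\ref{lem:sos}. Choose a point $r_0\ne\pm\nu$ near which $w$ is analytic, and a unit vector $\nu'$ orthogonal to $\nu$ and $r_0$.

\emph{A degenerate family in $\mathcal F$.} The functions $x=\nu\cdot(r-r_0)$ and $y=\nu'\cdot r$ are analytic coordinates on $\mathbb S^2$ centred at $r_0$. The function $\omega=2-2r_0\cdot r=\norm{r-r_0}^2$ is affine in $r$, nonnegative on the sphere, and equal to $y^2+O(x^2+y^4)$ near $r_0$. By the arithmetic--geometric mean inequality,
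\[
f_\eps=x^4+\eps^6x^2+\omega^3-3\eps^2x^2\omega
\]
is nonnegative on $\mathbb S^2$. So $f_\eps\in\mathcal F$. Substitute $x=\eps^3X$ and $y=\eps^2Y$. As $\eps\to0$,
\begin{equation}\label{eq:motzkin}
\eps^{-12}f_\eps\longrightarrow X^4+X^2+Y^6-3X^2Y^2
\end{equation}
uniformly for $(X,Y)\in[0,1]^2$.

\emph{The limit would be a sum of squares.} Give $x$ weight $3$ and $y$ weight $2$. Filter the span of the germs of the $w_i$ at $r_0$ by weighted order of vanishing, and choose a basis $(\phi_i)$ adapted to this filtration. The lowest-weight parts $p_i$ of the $\phi_i$ are then linearly independent polynomials. If $p_i$ has weight $o_i$, then
\[
\phi_{\eps,i}(X,Y):=\eps^{-o_i}\phi_i(\eps^3X,\eps^2Y)\longrightarrow p_i(X,Y)
\]
uniformly on $[0,1]^2$. By Lemma~\ref{lem:sos}, $\eps^{-12}f_\eps=\phi_\eps^TG_\eps\phi_\eps$ with $G_\eps\succeq0$. Integrate this identity over $[0,1]^2$. Since $\int\phi_\eps\phi_\eps^T\to\int pp^T\succ0$, the matrices $G_\eps$ stay bounded. A limit point expresses the right side of \eqref{eq:motzkin} as a sum of squares of polynomials.

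\emph{Contradiction.} That right side is a dehomogenized Motzkin form. By its Newton polygon, the squared polynomials can contain only the monomials $X$, $X^2$, $XY$ and $Y^3$. Among products of two of these, $X^2Y^2$ arises only as $(XY)^2$. Its coefficient would thus be nonnegative, but it is $-3$.
\end{proof}

\section{Open problems}

(1)~\emph{Two qubits.} Is $\bQ$ a spectrahedral shadow for $d_A=d_B=2$? When one dimension equals one, $\bQ$ is the positive semidefinite cone, so this is the only undecided pair.

(2)~\emph{The endpoint in trace norm.} For a fixed $c>0$, Theorem~\ref{thm:alg} decides the Hilbert--Schmidt gap $c\sqrt m$ in polynomial time. We do not know the complexity of the trace-norm gap $cm$ for small $c$.

(3)~\emph{Exact membership with one fixed dimension.} Theorem~\ref{thm:fixed} is exact for $\bQ^*$ and approximate for $\bQ$. Can exact membership in $\bQ$ be decided in polynomial time for a qubit output?

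\section*{LLM use disclaimer}

The results and the text were produced by an AI model. The proofs do not rely on numerical computation and have not been machine-checked.

\appendix
\section{Second-order calculations for a qubit and a qutrit}\label{app:second}

We prove Lemma~\ref{lem:second}. Put $\kappa=1/\sqrt2$. For each $Q\in\cG$ we choose a rotated frame, whose third axis is the point $r$ of the lemma. A further rotation about that axis gives $\nu=(s,0,c)$, so that
\[
\sigma_\nu=\begin{pmatrix}c&s\\s&-c\end{pmatrix},\qquad
S_\nu=\begin{pmatrix}c&\kappa s&0\\\kappa s&0&\kappa s\\0&\kappa s&-c\end{pmatrix}.
\]
In this frame we show that $\Delta\ge0$ and $Q=Z+O(\sqrt\Delta)$, and we find real numbers $\zeta,z=O(\sqrt\Delta)$ with
\begin{align}
\Delta&\ge h_1\zeta^2+h_2z^2-O(\Delta^{3/2}),\label{eq:A1}\\
\ip{K_1}Q&=a_1cs\,\zeta+a_2s^2z+O(\Delta).\label{eq:A2}
\end{align}
We also prove \emph{attainment}: any prescribed $\zeta,z=O(t)$ are realized, up to $O(t^2)$, by a stote with $\Delta=h_1\zeta^2+h_2z^2+O(t^3)$. The constants are
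\[
\begin{array}{c|cccc}
\text{input}&a_1&h_1&a_2&h_2\\\hline
\text{qubit}&1-2\kappa&1+\kappa&3\kappa-2&2+\kappa\\
\text{qutrit}&2-2\kappa&2+2\kappa&3\kappa-2&\kappa+2\kappa/(2+\kappa)
\end{array}
\]

These claims imply the lemma with $\alpha=a_1^2/(4h_1)$ and $\beta=a_2^2/(4h_2)$. Part (i) follows from \eqref{eq:A1} and \eqref{eq:A2} by Cauchy--Schwarz. Part (ii) follows from attainment at $\zeta=-ta_1cs/(2h_1)$ and $z=-ta_2s^2/(2h_2)$. In both rows $h_2>1$, and
\[
4\alpha=\frac{3-4\kappa}{1+\kappa}>0.1,\qquad0<4\beta<(3\kappa-2)^2<0.015.
\]

\paragraph{Qubit input.}
Choose the frame so that the input is $\ket\up$. Write $u=V\ket\up=\sum_je_j\otimes u_j$ and $v=V\ket\dn=\sum_je_j\otimes v_j$, with $u_j,v_j\in\HE$. By \eqref{eq:pair}, for Hermitian $X$ and $Y$,
\begin{equation}\label{eq:A3}
\ip{X\otimes Y}Q=\re\bigl(X_{\up\up}\ip u{Yu}+X_{\dn\up}\ip u{Yv}\bigr).
\end{equation}
Since $1+\sqrt2=(1+\kappa)\norm u^2+\kappa\norm v^2$, we obtain the exact identity
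\begin{equation}\label{eq:A4}
\Delta=\kappa\bigl(\norm{u_+-v_0}^2+\norm{u_0-v_-}^2+\norm{v_+}^2\bigr)+\norm{u_0}^2+(2+\kappa)\norm{u_-}^2.
\end{equation}
So $\Delta\ge0$, and the vectors $u_0$, $u_-$, $v_+$, $v_-$, $u_+-v_0$ are all $O(\sqrt\Delta)$. It follows that $\norm{u_+}^2$, $\norm{v_0}^2$ and $\re\ip{u_+}{v_0}$ are $1+O(\Delta)$. Equation \eqref{eq:A3} then gives $Q=Z+O(\sqrt\Delta)$.

Put $\zeta=\re\ip{u_+}{u_0}$ and $z=\re\ip{u_+}{u_-}$. From $\ip uv=0$ we get $\re\ip{u_+}{v_+}=-\zeta+O(\Delta)$. Thus $\norm{u_0}\ge|\zeta|$, $\norm{v_+}\ge|\zeta|-O(\Delta)$ and $\norm{u_-}\ge|z|$, and \eqref{eq:A4} implies \eqref{eq:A1}. Up to errors $O(\Delta)$,
\begin{align*}
\ip u{S_\nu u}&=c+2\kappa s\zeta,\\
\re\ip u{S_\nu v}&=-c\zeta+\kappa s(1+z),\\
\norm{S_\nu u}^2&=c^2+\tfrac12s^2+2\kappa cs\zeta+s^2z.
\end{align*}
To obtain $\ip{K_1}Q$, multiply these lines by $c$, $s$ and $-(2-2\kappa)$, add them, and subtract $2\kappa-1$. The constant term vanishes because $c^2+s^2=1$, and the rest is \eqref{eq:A2}.

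For attainment, take $\HE=\mathbb C$. Let $(u,v)$ be the Gram--Schmidt orthonormalization of
\[
e_++\zeta e_0+ze_-,\qquad e_0-\zeta e_++\zeta e_-.
\]
Orthonormalization changes these vectors by $O(t^2)$. So \eqref{eq:A4} gives $\Delta=h_1\zeta^2+h_2z^2+O(t^3)$.

\paragraph{Qutrit input.}
The spin-one representation is the complexification of $\mathbb R^3$, with $e_0$ along the third axis. Choose that axis orthogonal to the real and imaginary parts of the input $u$. After possibly reversing the axis, and fixing the global phase last, we have
\[
u=u_+e_++\xi e_-,\qquad u_+\ge|\xi|.
\]
Identify $\mathbb C^3$ with its image under $V$ in $\mathbb C^2\otimes\HE$. For Hermitian $X$ on the qubit and $Y$ on the qutrit, \eqref{eq:pair} reads $\ip{X\otimes Y}Q=\re\ip{Xu}{Yu}$. Put
\[
b=P_\dn u,\qquad v=\ketbra\dn\up u,\qquad w=\ketbra\up\dn u,\qquad p=\norm b^2,\qquad y=u_+v+\bar\xi w.
\]
Then $\norm v^2=1-p$, $\norm w^2=p$ and $\ip vw=0$. Define
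\[
\zeta=\re\ip uv=\re\ip uw=\re\ip bv,\qquad z=\re\xi,\qquad\chi=\re\ip{e_-}b.
\]
The vectors $\sigma_3u=u-2b$ and $S_3u=u-2\xi e_-$ have norm one. The terms $i=1,2$ of $\sum_i\sigma_i\otimes S_i$ together pair with $Q$ to give $\sqrt2\re\ip y{e_0}$. Hence
\begin{equation}\label{eq:A5}
\Delta=2\norm{b-\xi e_-}^2+\kappa\norm{y-e_0}^2+\kappa\bigl(u_+^2p+|\xi|^2(1-p)\bigr),
\end{equation}
where the last bracket is $1-\norm y^2$. This bracket is at least $\max(p/2,|\xi|^2)$. So $\Delta\ge0$, and $\xi$, $b$, $w$ are $O(\sqrt\Delta)$. Consequently $y=v+O(\Delta)$ and $v=e_0+O(\sqrt\Delta)$. In particular $Xu=X_{\up\up}e_++X_{\dn\up}e_0+O(\sqrt\Delta)$, which gives $Q=Z+O(\sqrt\Delta)$.

Up to errors $O(\Delta)$, we now have
\[
\re\ip{e_0}b=\zeta,\qquad\re\ip u{y-e_0}=\zeta,\qquad\re\ip{e_0}v=1,\qquad\ip{e_0}w=0.
\]
Bounding each norm in \eqref{eq:A5}, including $p=\norm b^2$, from below by these components gives
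\begin{equation}\label{eq:A6}
\Delta\ge(2+2\kappa)\zeta^2+2(\chi-z)^2+\kappa\chi^2+\kappa z^2-O(\Delta^{3/2}).
\end{equation}
The minimum over $\chi$ is at $\chi=2z/(2+\kappa)$, and it yields \eqref{eq:A1}. Next,
\[
\sigma_\nu u=c(u-2b)+s(v+w),\qquad S_\nu u=c(u-2\xi e_-)+\kappa s(u_++\xi)e_0.
\]
Therefore, up to errors $O(\Delta)$,
\begin{align*}
\re\ip{\sigma_\nu u}{S_\nu u}&=c(c+2s\zeta)+\kappa s(s-2c\zeta+sz),\\
\norm{S_\nu u}^2&=c^2+\tfrac12s^2+s^2z.
\end{align*}
Substituting these into the definition of $K_1$ gives \eqref{eq:A2}.

For attainment, take $\xi=z$, $\chi=2z/(2+\kappa)$ and $\HE=\mathbb C^2$. Let $V$ send the orthonormal basis $(u,\ e_0,\ u_+e_--ze_+)$ to the Gram--Schmidt orthonormalization of
\[
\ket{\up0}+\zeta\ket{\dn0}+\chi\ket{\dn1},\qquad\ket{\dn0},\qquad\ket{\dn1}.
\]
Then $b=\zeta e_0+\chi e_-+O(t^2)$ and $y-e_0=\zeta u+O(t^2)$. So \eqref{eq:A5} gives $\Delta=h_1\zeta^2+h_2z^2+O(t^3)$. This completes the proof of Lemma~\ref{lem:second}.\qed

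\end{document}
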